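\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\newenvironment{namedalg}[1]{\renewcommand\thealg{#1}\alg}{\endalg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Approximation Guarantees for Line Planning with\\ Heterogeneous Fleets and Multiple Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider assigning a heterogeneous bus fleet to candidate lines so as to maximize passenger reward under $K$ resource limits. Jiang, Averbakh and Samaranayake obtained the optimal ratio $1-1/e$ when lines have no costs. With costs they obtained $\frac12(1-1/e)-\eta$, or $1-1/e-\eta$ if every limit may be exceeded by a factor $1+\tau$. We show that, for fixed $K$, either of the two slacks $\eta$ and $\tau$ suffices alone. A deterministic polynomial-time algorithm respects all limits and has ratio $1-1/e-\eta$. A randomized one exceeds the limits by a factor of at most $1+\tau$ and has ratio $1-1/e$ exactly. We also show that one of the slacks is necessary. Under the Exponential Time Hypothesis, no polynomial-time algorithm respects all limits and has ratio $1-1/e$, even for two resources.
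\end{abstract}

\section{Introduction}

A transit agency decides which route each vehicle will run and which passengers it will carry. Its vehicles differ in size and technology, and they draw on shared supplies of money, staff and emission allowances. \citet{JAS} formalized this task as \emph{Line Planning with Resource Constraints} (LPRC). Their main theorem gives the ratio $1-1/e$ for instances without line costs, which is optimal unless $P=NP$. Once costs are present, their results leave three gaps.

First, \textbf{strict resource limits} halve the guarantee, to $\frac12(1-1/e)-\eta$. Second, a \textbf{tolerance in the limits} brings the ratio back only to $1-1/e-\eta$. Their paper poses the improvement of both bounds as an open problem. Finally, their \textbf{lower bound} does not use costs, so it does not tell us whether resource limits make the problem harder at all.

\subsection{Summary of Contributions}

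We address all three gaps. Table~\ref{tab} compares the guarantees.

First, we obtain the \textbf{optimal constant under strict limits}. Theorem~\ref{thm:strict} gives a deterministic $(1-1/e-\eta)$-approximation for arbitrary costs. It rests on Theorem~\ref{thm:round}, which extends the cost-free LP rounding guarantee to arbitrary costs at a small additive loss. The exponent of the running time also drops, from order $K^4/\eta^3$ to order $(K/\eta)\log(1/\eta)$.

Second, we obtain the \textbf{exact ratio $1-1/e$ under any fixed tolerance} (Theorem~\ref{thm:tol}). This matches the cost-free theorem with no loss in reward.

Finally, we prove that \textbf{the two improvements cannot be combined} (Theorem~\ref{thm:hard}). Under the Exponential Time Hypothesis (ETH), the ratio $1-1/e$ is out of reach in polynomial time for $K\ge2$ strict limits. The threshold $1-1/e$ is thus attained without costs, but with two resources it can only be approached.

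\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{JAS} & This paper\\
\midrule
Resource use at most $1$ & $\frac12(1-1/e)-\eta$ & $1-1/e-\eta$, deterministic\\
Resource use at most $1+\tau$ & $1-1/e-\eta$ & $1-1/e$\\
Unattainable ratio & $1-1/e+\epsilon$ ($P\ne NP$) & $1-1/e$ for $K\ge 2$ strict limits (ETH)\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for arbitrary costs and fixed $K$, $\eta$, $\tau$, $\epsilon$.}\label{tab}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problem. Sections~\ref{sec:strict} and~\ref{sec:tol} give the two algorithms, and Section~\ref{sec:hard} gives the lower bound. Section~\ref{sec:concl} lists what remains open. Two supporting lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

\textbf{Transit Line Planning.} The closest work is \citet{JAS}, whose model and greedy rule for over-served demand we adopt. Earlier guarantees concern a homogeneous fleet and one budget. \citet{PHSB} reach $1-1/e-\epsilon$ but may violate the budget, and \citet{JS} respect the budget at a smaller ratio. Theorem~\ref{thm:strict} applies to this special case too.

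\textbf{Separable Assignment and Submodular Optimization.} The cost-free result builds on the LP rounding of \citet{FGMS}. \citet{CCPV} view separable assignment as submodular maximization over exponentially many bin configurations. For an explicit ground set, \citet{KST} and \citet{CVZ} obtain $1-1/e-\epsilon$ under a fixed number of knapsack constraints, the latter together with a matroid. We borrow their idea of enumerating the most valuable part of an optimum. Configurations are too numerous to enumerate, so we enumerate only lines and leave the loads to the LP.

\textbf{Dependent Rounding.} Our first algorithm moves along directions of convexity, as pipage rounding does \citep{AS}. The closest rounding scheme is that of \citet{HPST}, which treats partition systems with knapsack constraints and retains approximate independence. We use a trace argument instead, and bound the loss in the objective directly. Our second algorithm uses color coding \citep{AYZ,NSS}.

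\textbf{Hardness of Approximation.} The outer layer of our reduction adapts the partition systems of \citet{LY} and \citet{Feige}. Encoding an equation by two knapsack constraints is a device used by \citet{KS}. We also need the hardness of finding a path with many colors. Results of that kind follow from group Steiner hardness \citep{HK,CP}, and we prove the exact version we need. The new part is a gadget that leaves a bus almost nothing to gain by adapting its passengers to the rest of the fleet.

\section{Problem Formulation}\label{sec:model}

There are $M$ buses, a set $D$ of origin-destination (OD) pairs, and $K\ge1$ resources, each with limit $1$. Pair $p$ has a positive integer demand $d_p$. Bus $b$ has an integer capacity $C_b$ and an explicit list $\mathcal L_b$ of directed paths, called lines. One of them is a dummy line with no cost and no reward. Running bus $b$ on line $l$ consumes the resource vector $c_{b,l}\in[0,1]^K$ and earns $v_{b,l,p}\ge0$ for each passenger of $p$ carried. The pairs with positive reward form the set $D^{b,l}$, and each of them occupies one prescribed sub-path of $l$.

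Let $\mathcal P(b,l)$ be the polytope of loads $\theta\in\prod_{p\in D^{b,l}}[0,d_p]$ that put at most $C_b$ passengers on every arc. Its capacity constraints have the consecutive-ones property, so its vertices are integral. LPRC asks for an integral solution of
\begin{subequations}\label{LP}
\begin{align}
\max\quad&\textstyle\sum_{b,l,p}v_{b,l,p}\,\xi_{b,l,p}\\
\text{s.t.}\quad&\textstyle\sum_{l}\lambda_{b,l}=1,\quad\lambda_{b,l}\ge0&&\forall b,\label{LP:bus}\\
&\textstyle\sum_{b,l}\lambda_{b,l}\,c_{b,l}\le\one,\label{LP:budget}\\
&\textstyle\sum_{b,l}\xi_{b,l,p}\le d_p&&\forall p,\label{LP:demand}\\
&\xi_{b,l}\in\lambda_{b,l}\,\mathcal P(b,l)&&\forall b,l.\label{LP:cap}
\end{align}
\end{subequations}
We write $|I|$ for the encoding length of the instance and $\OPT$ for its optimum, which we assume is positive. Let $r^*$ be the largest reward of a single bus on a single line. It is computable by linear programming, and $r^*\le\OPT\le Mr^*$.

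\section{LPRC with Strict Resource Limits}\label{sec:strict}

\begin{theorem}\label{thm:strict}
For $\eta\in(0,\frac12]$, Algorithm~\ref{alg:SL} below returns a feasible solution with reward at least $(1-\frac1e-\eta)\OPT$. It is deterministic and runs in time $|I|^{O((K/\eta)\log(1/\eta))}$.
\end{theorem}

\noindent\textbf{Overview.} We bound the reward from below by a function $F$ that is affine in the variables of each bus. On the diagonal blocks its Hessian therefore vanishes. This lets us move towards an integral point at constant resource use while $F$ decreases only slightly. The total loss depends on the largest reward of a fractional bus, which enumeration makes small.

\subsection{Linear Relaxation of (\ref{LP})}\label{sec:relax}

Without integrality, \eqref{LP} is an LP of polynomial size. Since each $\mathcal P(b,l)$ is integral, it has the same value as the configuration LP of \citet{JAS}.

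Fix a point $(\lambda,\xi)$ satisfying \eqref{LP:bus}, \eqref{LP:demand} and \eqref{LP:cap}, and let $\Gamma$ be its objective value. An \emph{option} is a pair $a=(b,l)$ with $\lambda_a>0$, and $A_b$ is the set of options of bus $b$. Option $a$ has load $\theta_a=\xi_a/\lambda_a\in\mathcal P(b,l)$ and reward $r_a=\sum_pv_{a,p}\theta_{a,p}\le r^*$.

For each OD pair $p$, let $v_p^1<v_p^2<\cdots$ be its distinct positive rewards, and put $v_p^0=0$. For a \emph{level} $u=(p,i)$ with $i\ge 1$, define
\[
w_u=d_p(v_p^i-v_p^{i-1}),\qquad
z_{a,u}=\begin{cases}\theta_{a,p}/d_p&\text{if }v_{a,p}\ge v_p^i,\\0&\text{otherwise,}\end{cases}
\qquad x_u=\sum_a\lambda_az_{a,u}.
\]
Then $z_{a,u}\in[0,1]$, and
\begin{equation}\label{eq:levels}
\sum_uw_uz_{a,u}=r_a,\qquad x_u\le1,\qquad\sum_uw_ux_u=\Gamma .
\end{equation}
For $y\ge0$ with $\sum_{a\in A_b}y_a\le1$ for all $b$, put $x_{b,u}(y)=\sum_{a\in A_b}y_az_{a,u}$ and
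\[
F(y)=\sum_uw_u\Bigl(1-\prod_b\bigl(1-x_{b,u}(y)\bigr)\Bigr).
\]
On this domain $0\le\partial F/\partial y_a\le r_a$. Every higher partial derivative that involves $y_a$ is also at most $r_a$ in absolute value.

\begin{lemma}\label{lem:F}
(a) $F(\lambda)\ge(1-\frac1e)\Gamma$. (b) Given a set $S$ with at most one option per bus, one can find in polynomial time an integral passenger assignment to these lines with reward at least $F(\one_S)$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:levels} and $1-\prod_b(1-x_{b,u}(\lambda))\ge1-e^{-x_u}\ge(1-\frac1e)x_u$.

For (b), note that $F(\one_S)$ is affine in each load $\theta_a$ separately. We can therefore replace the loads, one at a time, by vertices of their polytopes without decreasing it. Then, for each pair $p$, fill the offered seats in decreasing order of reward until the seats or the demand run out. For $u=(p,i)$, the number of passengers of $p$ who earn at least $v_p^i$ is
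\[
d_p\min\Bigl\{1,\sum_{a\in S}z_{a,u}\Bigr\}\ge d_p\Bigl(1-\prod_{a\in S}(1-z_{a,u})\Bigr).
\]
Multiply by $v_p^i-v_p^{i-1}$ and sum over $u$.
\end{proof}

\subsection{A Deterministic Rounding Algorithm}

Suppose that $(\lambda,\xi)$ also satisfies \eqref{LP:budget}, and let $\rho>0$ satisfy $r_a\le\rho$ whenever $\lambda_a<1$. Let $\nu$ be the number of options. The algorithm maintains a point $y$ with $\sum_{a\in A_b}y_a=1$ for every bus. Define
\[
V(y)=\sum_ar_ay_a(1-y_a),\qquad G_\beta=F-\beta V.
\]
Let $T(y)$ be the space of vectors $g$ that are supported on the fractional coordinates of $y$ and satisfy $\sum_{a\in A_b}g_a=0$ for all $b$ and $\sum_ag_ac_a=0$. A move along $T(y)$ changes neither the resource use nor any integral coordinate. In particular, fractional coordinates always have $r_a\le\rho$.

\begin{namedalg}{DR}\label{alg:DR}~

\noindent\textbf{Input:} A feasible point $(\lambda,\xi)$ of the LP \eqref{LP} with value $\Gamma$, and $\rho$ as above.

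\noindent\textbf{Output:} A feasible integral solution.

\noindent\textbf{Steps:}
\begin{enumerate}
\item (Descent) Set $y=\lambda$ and $J=\lceil\log_2(2+\Gamma/(K\rho))\rceil$. For $\beta=2^{-J},2^{-J+1},\dots,\frac12$, use Lemma~\ref{lem:descent} to reach a point with $V(y)\le2K\rho/\beta$.
\item (Selection) Let $S_0=\{a:y_a>\frac12\}$. Find an optimal vertex $\mu$ of
\[
\max\Bigl\{\sum_{a\in S_0}r_a\mu_a:\ \mu\in[0,1]^{S_0},\ \sum_{a\in S_0}\mu_ac_a\le\one,\ \mu_a=1\text{ if }y_a=1\Bigr\}.
\]
\item (Assignment) Apply Lemma~\ref{lem:F}(b) to $S=\{a:\mu_a=1\}$.
\end{enumerate}
\end{namedalg}

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:DR} runs in polynomial time, even if $K$ is part of the input. It returns a feasible solution with reward at least
\[
\Bigl(1-\frac1e\Bigr)\Gamma-13K\rho\log_2\Bigl(2+\frac{\Gamma}{K\rho}\Bigr).
\]
\end{theorem}

The proof uses two lemmas. The first finds a direction of convexity.

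\begin{lemma}\label{lem:direction}
If $0<\beta\le\frac12$ and $V(y)\ge2K\rho/\beta$, then some nonzero $g\in T(y)$ satisfies $g^\top\nabla^2G_\beta(y)\,g\ge(2\rho/\nu)\|g\|_2^2$.
\end{lemma}

\begin{proof}
Work on the fractional coordinates, with the Euclidean norm $\|g\|_y^2=\sum_ag_a^2/y_a$. Let $T_b$ be the space of vectors supported on bus $b$ with coordinate sum zero, and let $T'$ be the orthogonal sum of these spaces. The quadratic form in the statement is $H+2\beta Q$, where $H(g)=g^\top\nabla^2F(y)g$ and $Q(g)=\sum_ar_ag_a^2$.

We first compute its trace on $T'$ with respect to $\|\cdot\|_y$. The form $H$ vanishes on each $T_b$, so its trace is zero. For a fractional bus $b$, the restriction of $y$ to that bus is a unit vector orthogonal to $T_b$. By Parseval's identity, an orthonormal basis $(g^i)$ of $T_b$ satisfies $\sum_i(g_a^i)^2=y_a-y_a^2$. Hence $Q$ has trace $V(y)$, and $H+2\beta Q$ has trace at least $4K\rho$.

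Next we bound the form from above. Clearly $Q(g)\le\rho\|g\|_y^2$. For $H$, fix $g\in T'$ with components $g_b \in T_b$, and fix a level $u$. Write $x_b=x_{b,u}(y)$, $q_b=1-x_b$ and
\[
s_b=\sum_{a\in A_b}g_az_{a,u}=\sum_{a\in A_b}g_a(z_{a,u}-x_b).
\]
A $[0,1]$-valued variable with mean $x_b$ has variance at most $x_bq_b$. So the Cauchy--Schwarz inequality gives $s_b^2\le\|g_b\|_y^2\,x_bq_b$. If some $q_b$ is zero, then $s_b=0$ and level $u$ contributes nothing to $H(g)$. Otherwise it contributes $w_u$ times
\[
\Bigl(\prod_bq_b\Bigr)\Bigl[\sum_b\frac{s_b^2}{q_b^2}-\Bigl(\sum_b\frac{s_b}{q_b}\Bigr)^2\Bigr]\le\sum_b\|g_b\|_y^2\,x_b.
\]
Summing over $u$ gives $H(g)\le\sum_b\|g_b\|_y^2\sum_{a\in A_b}y_ar_a\le\rho\|g\|_y^2$. Thus $H+2\beta Q\le2\rho\|\cdot\|_y^2$ on $T'$.

The space $T(y)$ has codimension at most $K$ in $T'$. The trace on $T(y)$ is therefore at least $4K\rho-2K\rho\ge2\rho$. Some vector of an orthonormal basis of $T(y)$ then has value at least $2\rho/\nu$. Finally, $\|g\|_2\le\|g\|_y$.
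\end{proof}

Following such directions in short steps gives the second lemma, proved in Appendix~\ref{app:descent}.

\begin{lemma}\label{lem:descent}
For each $\beta$ in Step 1, a sequence of moves along $T(y)$ reaches a point with $V(y)\le2K\rho/\beta$ without decreasing $G_\beta$. All of Step 1 can be carried out in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Initially $V(\lambda)\le\Gamma\le2^JK\rho$, so $G_{2^{-J}}(\lambda)\ge F(\lambda)-K\rho$. Each doubling of $\beta$ lowers $G_\beta(y)$ by $\beta V(y)\le2K\rho$. After Step 1 we thus have $F(y)\ge F(\lambda)-2JK\rho$ and $V(y)\le4K\rho$.

The restriction of $y$ to $S_0$ is feasible in Step 2. The vertex $\mu$ has at most $K$ fractional coordinates, each with reward at most $\rho$. Hence $\sum_{a\in S_0\setminus S}r_a\le\sum_{a\in S_0}r_a(1-y_a)+K\rho$, and
\[
F(y)-F(\one_S)\le\sum_{a\notin S}r_ay_a\le\sum_ar_a\min\{y_a,1-y_a\}+K\rho\le2V(y)+K\rho\le9K\rho .
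\]
The set $S$ respects the limits and has at most one option per bus. Lemma~\ref{lem:F} now gives reward at least $(1-\frac1e)\Gamma-(2J+9)K\rho$. Finally, $2J+9\le13\log_2(2+\Gamma/(K\rho))$.
\end{proof}

\begin{remark}
A loss of order $K\rho$ is unavoidable. Take $K$ buses, each with one line of reward $1$ that uses all of one resource (a different one for each bus) and a tiny positive amount of the others. Then $\OPT=\rho=1$, while the LP value is close to $K$.
\end{remark}

\subsection{Enumerating the Most Valuable Lines}

\begin{namedalg}{SL}\label{alg:SL}~

\noindent\textbf{Input:} An instance of LPRC and $\eta\in(0,\frac12]$. Set $h=\lceil240K\eta^{-1}\log_2(1/\eta)\rceil$.

\noindent\textbf{Output:} A feasible integral solution.

\noindent\textbf{Steps:}
\begin{enumerate}
\item Enumerate all sets of $\min\{h,M\}$ buses, all choices of lines for them, and all $\rho=2^ir^*/h$ with $0\le i\le\lceil\log_2M\rceil$.
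\item For each case, solve the LP \eqref{LP} with these lines fixed and with $\sum_pv_{b,l,p}\xi_{b,l,p}\le\rho\lambda_{b,l}$ for all lines of all other buses. If it is feasible, apply Algorithm~\ref{alg:DR}.
\item Return the best solution found.
\end{enumerate}
\end{namedalg}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Consider the case that fixes the lines of the highest-earning buses of an optimal solution and has $\OPT/h\le\rho\le2\OPT/h$. Every other bus earns at most $\OPT/h$ in that solution, so the LP has value $\Gamma\ge\OPT$. The added constraints give $r_a\le\rho$ whenever $\lambda_a<1$.

Put $L=\log_2(1/\eta)\ge1$ and $s=\Gamma/(K\rho)$, so that $s\ge120L/\eta$. The function $\log_2(2+s)/s$ is decreasing, and $\log_2(2+120L/\eta)\le\log_2(121/\eta^2)\le9L$. The loss in Theorem~\ref{thm:round} is therefore at most $\frac{117}{120}\eta\Gamma$. There are $|I|^{O(h)}$ cases.
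\end{proof}

\section{LPRC with Tolerance in the Resource Limits}\label{sec:tol}

\begin{theorem}\label{thm:tol}
Fix $K$ and a rational $\tau\in(0,\frac12)$. Algorithm~\ref{alg:ET} below runs in polynomial time, always uses at most $1+\tau$ of each resource, and has expected reward at least $(1-\frac1e)\OPT$.
\end{theorem}

\noindent\textbf{Overview.} Independent sampling beats $1-1/e$ by a margin of order $1/M$. This margin pays for discarding samples that overspend, provided all costs are $O(1/\log M)$. A solution has only $O(\log M)$ more expensive lines, which color coding places in separate classes. Drawing one expensive line per class controls their cost but creates correlation. The correlation is harmless when each bus is unlikely to be drawn, and a search tree of constant depth arranges this for almost all classes.

Set
\[
\gamma=\frac\tau8\le\frac1{16},\qquad\delta=\frac{\gamma^2}{4\lceil\ln(100KM^2)\rceil},\qquad k=\lceil K/\delta\rceil=O(\log 2M).
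\]
A line is \emph{high-cost} if one of its costs exceeds $\delta$, and \emph{low-cost} otherwise. A feasible solution has at most $k$ high-cost lines. For a fractional point, let $\pi_b$ be the sum of $\lambda_{b,l}$ over the high-cost lines of bus $b$.

\begin{definition}
A \emph{scheme} consists of a partition of the buses into classes $B_1,\dots,B_k$, a target $\Gamma_0$, and allowances $\hat c_j\in\frac\gamma k\mathbb Z_{\ge0}^K$ with $\sum_j\hat c_j\le(1+\gamma)\one$. Some classes may be \emph{settled} at one of their buses. The polytope of the scheme is given by \eqref{LP:bus}, \eqref{LP:demand}, \eqref{LP:cap} and the following constraints.
\begin{enumerate}
\item A high-cost line of a bus $b\in B_j$ has $\lambda_{b,l}=0$ if $c_{b,l}\not\le\hat c_j$ or if $B_j$ is settled at another bus.
\item $\sum_{b\in B_j}\pi_b\le1$ for every $j$.
\item The low-cost lines satisfy $\sum\lambda_{b,l}c_{b,l}\le\kappa:=(1+\gamma)\one-\sum_j\hat c_j$.
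\item The objective value is at least $\Gamma_0$.
\end{enumerate}
Class $B_j$ has \emph{weight} $\omega_j=\|\hat c_j\|_1$, so the total weight is at most $2K$. At a point of the polytope, bus $b$ is \emph{heavy} if $\pi_b>\gamma$, and \emph{light} otherwise. A class is \emph{crowded} if it is unsettled and contains a heavy bus. The point is \emph{spread} if the crowded classes have total weight at most $\gamma^2$.
\end{definition}

We use two known facts. One can construct in time $2^{O(k)}\mathrm{poly}(M)$ a family of partitions into $k$ classes such that any set of at most $k$ buses lies in distinct classes of some member \citep{AYZ,NSS}. Also, convex quadratic programs can be solved exactly in polynomial time \citep{KTK}.

\begin{namedalg}{ET}\label{alg:ET}~

\noindent\textbf{Input:} An instance of LPRC and $\tau\in(0,\frac12)$.

\noindent\textbf{Output:} A random integral solution that uses at most $1+\tau$ of each resource.

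\noindent\textbf{Steps:}
\begin{enumerate}
\item (Enumeration) List all schemes with no settled class, a partition from the above family, and a target $r^*(1+\frac{i}{100M})$ with $0\le i\le100M^2$.
\item (Refinement) For each scheme with a nonempty polytope, find a point that minimizes
\[
q=\sum_{j\text{ unsettled}}\omega_j\sum_{b\in B_j}\pi_b^2 .
\]
If it is spread, record it. Otherwise, recurse on every scheme obtained by settling further classes of total weight at least $\gamma^4/2$, each at a bus with $\pi_b\ge\gamma^4/(4K)$.
\item (Sampling) Take the recorded point of largest objective value, with its scheme. Make the following draws independently.
\begin{itemize}
\item Each heavy bus draws option $a$ with probability $\lambda_a$.
\item Each light bus $b$ draws a low-cost option $a$ with probability $\lambda_a/(1-\pi_b)$.
\item Each class draws at most one high-cost option of its light buses, taking $a$ with probability $\lambda_a$. This option replaces the low-cost draw of its bus.
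\end{itemize}
\item (Assignment) If the resulting set $S$ uses at most $1+\tau$ of each resource, apply Lemma~\ref{lem:F}(b). Otherwise leave all buses unused.
\end{enumerate}
\end{namedalg}

Theorem~\ref{thm:tol} follows from the next three lemmas. In them, $\Gamma$ is the value of the point chosen in Step 3, and we use the notation of Section~\ref{sec:relax} for that point.

\begin{lemma}\label{lem:search}
Steps 1 and 2 take polynomial time, and $\Gamma\ge(1-\frac1{100M})\OPT$.
\end{lemma}

\begin{proof}
There are $\binom{\lfloor(1+\gamma)k/\gamma\rfloor+k}{k}^K=2^{O(k)}$ choices of allowances. A scheme has at most $(1+4K/\gamma^4)^k=2^{O(k)}$ children, and the depth is at most $4K/\gamma^4$. So the total number of schemes is polynomial.

Fix an optimal solution. Call a scheme \emph{correct} if its polytope contains this solution and $\Gamma_0\ge(1-\frac1{100M})\OPT$. Step 1 lists a correct scheme: separate the buses with high-cost lines, round their costs up to obtain the allowances, and take the largest target not above $\OPT$. It remains to show that a correct scheme whose minimizer is not spread has a correct child.

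Such a minimizer has $q\ge\gamma^4$. Let $\pi^*$ be the $0/1$ vector of the optimal solution. First-order optimality of the minimizer gives
\[
\sum_{j\text{ unsettled}}\omega_j\sum_{b\in B_j}\pi_b\pi_b^*\ge q\ge\gamma^4 .
\]
Each class has at most one bus $b_j^*$ with $\pi^*_{b_j^*}=1$. The classes with $\pi_{b_j^*}<\gamma^4/(4K)$ contribute at most $\gamma^4/2$ to the left side. Hence the unsettled classes with $\pi_{b_j^*}\ge\gamma^4/(4K)$ have weight at least $\gamma^4/2$. Settling each of them at $b_j^*$ gives a correct child.
\end{proof}

\begin{lemma}\label{lem:cost}
Step 4 discards $S$ with probability at most $1/(100M^2)$.
\end{lemma}

\begin{proof}
A class that is not crowded uses at most one high-cost line, and a crowded class uses at most $1+1/\gamma$. Since the point is spread, high-cost lines always use at most $\sum_j\hat c_j+\gamma\one$.

Fix a resource $i$. Its use by low-cost lines is at most the total cost of the low-cost draws before replacement. This total is a sum of independent variables in $[0,\delta]$, with mean at most $\kappa_i/(1-\gamma)\le\kappa_i+2\gamma\le 1+3\gamma$. By the Chernoff bound, it exceeds $\kappa_i+3\gamma$ with probability at most $e^{-\gamma^2/(4\delta)}\le1/(100KM^2)$. If this happens for no resource, the total use of each is at most $1+5\gamma\le1+\tau$.
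\end{proof}

\begin{lemma}\label{lem:value}
$\E F(\one_S)\ge(1-\frac1e+\frac1{44M})\Gamma$.
\end{lemma}

\begin{proof}
Fix a level $u$ and a class that has light buses. Sums and products over $b$ range over these light buses. Let $\alpha_b$ and $\beta_b$ be the $\lambda$-weighted averages of $z_{a,u}$ over the low-cost and the high-cost options of $b$, with $\beta_b=0$ if $\pi_b=0$. Then $x_{b,u}(\lambda)=\alpha_b-\pi_b(\alpha_b-\beta_b)$.

Assume first that all $\alpha_b<1$. The expected product of $1-z_{a,u}$ over the final options of these buses is
\[
P=\prod_b(1-\alpha_b)\Bigl[1+\sum_b\pi_b\frac{\alpha_b-\beta_b}{1-\alpha_b}\Bigr]\le\prod_b(1-\alpha_b)\,(1+X+Y),
\]
where $X=\sum_b\pi_b(\alpha_b-\beta_b)\ge-1$ and $Y=\sum_b\pi_b\alpha_b^2/(1-\alpha_b)$. Since $(1+X/2)^2\ge\max\{1+X,\frac14\}$, we have $1+X+Y\le(1+X/2)^2(1+4Y)$. Since $\pi_b\le\frac1{16}$, we have $1+4Y\le\prod_b\bigl(1+\frac{\alpha_b^2}{4(1-\alpha_b)}\bigr)$. Therefore
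\[
P\le(1+X/2)^2\prod_b(1-\alpha_b/2)^2 .
\]
By continuity this also holds when some $\alpha_b=1$.

The right side is a product of nonnegative linear factors, at most four per light bus. Their deficits from $1$ sum to $\sum_b\alpha_b-X=\sum_bx_{b,u}(\lambda)$. A heavy bus contributes the single factor $1-x_{b,u}(\lambda)$, and the groups are independent. So $\E\prod_{a\in S}(1-z_{a,u})$ is bounded by a product of at most $4M$ nonnegative factors whose deficits sum to $x_u$. By the AM--GM inequality it is at most $(1-\frac{x_u}{4M})^{4M}$. Concavity in $x_u\in[0,1]$ gives
\[
1-\Bigl(1-\frac{x_u}{4M}\Bigr)^{4M}\ge x_u\Bigl(1-\Bigl(1-\frac1{4M}\Bigr)^{4M}\Bigr)\ge x_u\Bigl(1-e^{-1-1/(8M)}\Bigr)\ge x_u\Bigl(1-\frac1e+\frac1{44M}\Bigr).
\]
Now sum over $u$ and use \eqref{eq:levels}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tol}]
We always have $F(\one_S)\le Mr^*\le M\cdot\OPT$. By Lemmas~\ref{lem:search}--\ref{lem:value}, the expected reward is at least
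\[
\Bigl(1-\frac1e+\frac1{44M}\Bigr)\Bigl(1-\frac1{100M}\Bigr)\OPT-\frac{\OPT}{100M}\ge\Bigl(1-\frac1e\Bigr)\OPT.\qedhere
\]
\end{proof}

The hardness result of \citet{JAS} uses zero costs, so it applies under any tolerance. The ratio in Theorem~\ref{thm:tol} is therefore optimal.

\section{Hardness of the Ratio $1-1/e$ under Strict Limits}\label{sec:hard}

We use ETH in the following equivalent form \citep{IPZ}: for some $s>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{sm})$.

\begin{theorem}\label{thm:hard}
Assume ETH, and consider LPRC with $K=2$ and unit demands. No algorithm finds a feasible solution with reward at least $(1-\frac1e-\eta)\OPT$ in time polynomial in $|I|$ and $1/\eta$. In particular, no polynomial-time algorithm has ratio $1-\frac1e$. Under the randomized version of ETH, the same holds for randomized algorithms and expected reward.
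\end{theorem}

\noindent\textbf{Overview.} We build $N$ disjoint districts, each with one special bus called its collector. If the formula is satisfiable, every passenger can be served. If not, each district yields about a $1-1/e$ fraction of its total reward, and the two limits keep some collector idle. That pushes the total below $1-1/e$, unless the running collectors make up for it by picking passengers whom the other buses missed. The kits of Section~\ref{sec:kit} prevent this.

Throughout, $\varphi$ is a 3-CNF formula with $m$ clauses, $N$ is a constant, and $\epsilon_1=1/(30N)$. We do not use the notation of Sections~\ref{sec:strict} and~\ref{sec:tol}.

\subsection{Label Cover and Colored Paths}

The following is the PCP theorem combined with parallel repetition, applied to formulas in which each variable occurs five times.

\begin{theorem}[\citealp{ALMSS,Raz,Feige}]\label{thm:LC}
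Given $\varphi$ and $\epsilon\in(0,\frac12]$, one can construct in time $m^{O(\log(1/\epsilon))}$ a simple biregular bipartite graph $(X,Y,E)$, an alphabet $\Sigma$, and maps $\pi_f:\Sigma\to\Sigma$ for $f\in E$, with the following properties. The degree $\Delta$ of the vertices in $Y$ is a power of $5$, and $\Delta,|\Sigma|\le\epsilon^{-O(1)}$. If $\varphi$ is satisfiable, some labeling $\sigma:X\cup Y\to\Sigma$ has $\pi_f(\sigma(x))=\sigma(y)$ for all edges $f=(x,y)$. Otherwise, every labeling satisfies this equation on at most an $\epsilon$ fraction of the edges.
\end{theorem}

Given a labeling $\sigma$ of $X$, call $\pi_f(\sigma(x))$ the \emph{answer} of the edge $f=(x,y)$. Let $\mu_y(\alpha)$ be the fraction of edges at $y$ with answer $\alpha$. Labeling each $y$ by its most frequent answer shows that, if $\varphi$ is unsatisfiable,
\begin{equation}\label{eq:sound}
\E_y\max_\alpha\mu_y(\alpha)\le\epsilon .
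\end{equation}
The next lemma is derived from Theorem~\ref{thm:LC} in Appendix~\ref{app:paths}.

\begin{lemma}\label{lem:paths}
For constant $\epsilon_1>0$, one can construct in polynomial time an acyclic digraph with a source and a sink, whose arcs are colored with $n$ colors, such that every source--sink path has exactly $n$ arcs. If $\varphi$ is satisfiable, some such path has all $n$ colors. Otherwise, each has at most $\epsilon_1n$ colors.
\end{lemma}

\subsection{Encoding Paths by Bus Loads}\label{sec:kit}

Number the arcs of this digraph $1,\dots,A$ so that the numbers increase along every path. A \emph{link} is a pair $(i,i')$ such that arc $i'$ starts where arc $i$ ends. We add the link $(0,i)$ for each arc $i$ leaving the source, and $(i,A+1)$ for each arc $i$ entering the sink. Chains of links from $0$ to $A+1$ are then exactly the source--sink paths. Let $C$ be the number of links.

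A \emph{track} is a directed path with arcs $g_0,u_1,g_1,\dots,u_A,g_A$. A \emph{kit} consists of the following passengers, each forming an OD pair of unit demand.
\begin{center}
\begin{tabular}{lll}
\toprule
Passenger & Arcs used on a track & Reward\\
\midrule
token $i$, for $1\le i\le A$ & $u_i$ & $1$\\
link $(i,i')$ & $u_i,g_i,\dots,g_{i'-1},u_{i'}$ (omitting $u_0,u_{A+1}$) & $n(i'-i)$\\
guard $i$, for $0\le i\le A$ & $g_i$ & $2n$\\
pad & a single $g_i$ & $n$\\
\bottomrule
\end{tabular}
\end{center}
We include just enough pads that exactly $C+1$ links and pads use each $g_i$. With $\ell=Cn(A+1)$, the total reward of a kit is $W_0=A+3n(A+1)+\ell$.

Three kinds of line segments serve a kit.
\begin{itemize}
\item A \emph{main segment} is a track with capacity $2$, open to tokens, links and guards.
\item A \emph{helper segment} is a track with capacity $C$, open to links and pads.
\item A \emph{collector segment} has capacity $1$ and one arc per color. It is open only to tokens, and token $i$ uses the arc for the color of $i$.
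\end{itemize}

\begin{lemma}\label{lem:kit}
(a) A helper segment earns at most $\ell$, and a collector segment at most $n$.
(b) If $\varphi$ is satisfiable, one segment of each kind together serve the whole kit.
(c) If not, one main and one collector segment together earn at most $W_0-\ell-(1-\epsilon_1)n$ from the kit.
\end{lemma}

\begin{proof}
Charge the reward of a link in portions of $n$ to the arcs $g_i$ that it uses. Part (a) is then immediate from the capacities.

For (b), take a path $P$ with all colors. The main segment carries the guards, the links of $P$, and the tokens outside $P$. Its load is $2$ on every arc. The helper segment carries the other links and the pads. The collector segment carries the tokens of $P$, whose colors are distinct.

For (c), each $g_i$ earns at most $3n$ on the main segment. It earns at most $2n$ unless it carries its guard and exactly one link. If some $g_i$ earns at most $2n$, the total including all tokens is at most $A+3n(A+1)-n=W_0-\ell-n$. Otherwise the links carried form a chain, and hence a source--sink path $P$. For each of the $n$ arcs $i$ of $P$, two links fill $u_i$. The tokens of $P$ are thus left to the collector segment, which takes at most one per color, and so at most $\epsilon_1n$ of them.
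\end{proof}

\subsection{Construction of a District}

Let $R$ be the least power of $5$ with $R\ge W_0/\epsilon_1$, and put $W=RW_0$ and $\epsilon_2=\epsilon_1/(5W)$. Let $t$ be the least positive integer with $2/(t-1)!\le\epsilon_2$. Then $W$ and $1/\epsilon_2$ are polynomial in $m$, and $t=O(\log m)$. Apply Theorem~\ref{thm:LC} with $\epsilon=\epsilon_2$.

A \emph{block} is a tuple $\bigl(y,f',(f_\alpha)_{\alpha\in\Sigma},(j_\alpha)_{\alpha\in\Sigma}\bigr)$, where $y\in Y$, the edges $f'$ and $f_\alpha$ are incident with $y$, and $j_\alpha\in\{1,\dots,R\}$. For each $y$ we take all combinations of an edge $f'$, a vector $(f_\alpha)$ from a $t$-wise independent uniform sample space, and a vector $(j_\alpha)$ from another such space. Polynomials of degree less than $t$ over a field of characteristic $5$ give such spaces of size $2^{O(\log^2m)}$. The number $B$ of blocks, counted with multiplicity, is therefore $2^{O(\log^2m)}$. Each block has its own $R$ kits, of total reward $W$.

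Each $x\in X$ has a \emph{main bus} of capacity $2$ and a \emph{helper bus} of capacity $C$. Each of these buses has one cost-free line for every label $a\in\Sigma$, obtained by concatenating pieces as follows. For each block with $f=(x,y)\in E$, put $\alpha=\pi_f(a)$.
\begin{itemize}
\item If $f_\alpha=f$, the main bus's line contains a main segment for kit $j_\alpha$. It also contains one private arc for each passenger of the other $R-1$ kits of the block.
\item If $f'=f$, the helper bus's line contains a helper segment for kit $j_\alpha$.
\end{itemize}
The district also has one \emph{collector bus} of capacity $1$. Its route has one collector segment per block, shared by the tokens of all $R$ kits of that block.

A passenger has at most one sub-path on each line. To place the lines in a single network, give each passenger its own origin and destination vertices. Replace each stop by the destinations of those who may alight there, followed by the origins of those who may board. This creates no new capacity restriction.

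\begin{lemma}\label{lem:district}
Let $\chi=1$ if the collector bus runs, and $\chi=0$ otherwise. If $\varphi$ is satisfiable and $\chi=1$, the district can earn $BW$. If $\varphi$ is unsatisfiable, it earns at most
\[
B\Bigl[\Bigl(1-\frac1e\Bigr)W-\frac{(1-\chi)n}{e}+3\epsilon_1n\Bigr].
\]
\end{lemma}

\begin{proof}
We may assume that all main and helper buses run. Their lines define two labelings $\sigma$ and $\sigma'$ of $X$. For a given block, let $Z_\alpha$ indicate that the answer of $f_\alpha$ under $\sigma$ is $\alpha$. Then $Z=\sum_\alpha Z_\alpha$ main buses visit the block. Exactly one helper bus visits it, at kit $j_{\alpha'}$, where $\alpha'$ is the answer of $f'$ under $\sigma'$.

If $\varphi$ is satisfiable, use a satisfying labeling for both $\sigma$ and $\sigma'$. Then $Z_\alpha=1$ exactly for $\alpha=\alpha'$. The unique main bus and the helper bus have their segments at the same kit, which is fully served by Lemma~\ref{lem:kit}(b). The main bus serves the other kits on private arcs.

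Now let $\varphi$ be unsatisfiable, and choose a block uniformly at random. Let $\mathcal M$ be the event that $Z_\alpha=1$ and $j_\alpha=j_{\alpha'}$ for some $\alpha$. By Lemma~\ref{lem:kit}, the block earns at most $\ell+\chi n$ if $Z=0$. It earns at most $W-\ell-(1-\epsilon_1)n$ if $Z=1$ and $\mathcal M$ fails. Its expected reward is thus at most
\begin{equation}\label{eq:block}
W-(W-\ell-\chi n)\Pr[Z=0]-\bigl(\ell+(1-\epsilon_1)n\bigr)\bigl(\Pr[Z=1]-\Pr[\mathcal M]\bigr).
\end{equation}

Condition on $y$. The $Z_\alpha$ are $t$-wise independent, with means $\mu_y(\alpha)$ that sum to $1$. Suppose for a moment that they were fully independent. By the inequality of \citet{LeCam}, each of $\Pr[Z=0]$ and $\Pr[Z=1]$ would then be within $\sum_\alpha\mu_y(\alpha)^2\le\max_\alpha\mu_y(\alpha)$ of the Poisson value $1/e$.

To pass to $t$-wise independence, write $S_j=\E\binom Zj$. For $j\le t$ these moments are the same as under full independence, and $S_t\le1/t!$. For $i\in\{0,1\}$, the Bonferroni inequalities give
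\[
\Bigl|\Pr[Z=i]-\sum_{j=i}^{t-1}(-1)^{j-i}\binom jiS_j\Bigr|\le\binom tiS_t\le\frac1{(t-1)!}
\]
under both distributions. So the two values of $\Pr[Z=i]$ differ by at most $\epsilon_2$.

Still conditioning on $y$, the variables $\alpha'$, $(Z_\alpha)$ and $(j_\alpha)$ are independent of one another. Separating the term $\alpha=\alpha'$ gives $\Pr[\mathcal M]\le\max_\alpha\mu_y(\alpha)+1/R$. Averaging over $y$ and using \eqref{eq:sound}, we obtain
\[
\Pr[Z=0],\ \Pr[Z=1]\ge\frac1e-2\epsilon_2,\qquad\Pr[\mathcal M]\le\epsilon_2+\frac1R .
\]
The two coefficients in \eqref{eq:block} lie in $[0,W]$ and $[0,W_0]$, respectively. Hence \eqref{eq:block} is at most
\[
\Bigl(1-\frac1e\Bigr)W-\frac{(1-\chi-\epsilon_1)n}{e}+5W\epsilon_2+\frac{W_0}R .
\]
The last two terms sum to at most $2\epsilon_1$, which proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

The textbook reduction from 3SAT to Subset Sum turns $\varphi$ into $O(m)$ positive integers of $O(m)$ bits, with total $S$ and a target $T\in(0,S)$. Some subset sums to $T$ if and only if $\varphi$ is satisfiable. Split the integers evenly into $N$ groups, with totals $S_1,\dots,S_N$.

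Take $N$ disjoint districts. For each subset of group $i$, with sum $s$, give the collector of district $i$ a copy of its route with cost vector
\[
\Bigl(\frac sT,\ \frac{S_i-s}{S-T}\Bigr),
\]
unless a coordinate exceeds $1$. If all $N$ collectors run, the first limit says that their subsets sum to at most $T$, and the second says that they sum to at least $T$. So all collectors can run if and only if $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, then $\OPT=NBW$ by Lemma~\ref{lem:district}. Otherwise some district has $\chi=0$. Since $3N\epsilon_1=\frac1{10}$ and $\frac1e-\frac1{10}>\frac14$, we then have
\[
\OPT\le B\Bigl[\Bigl(1-\frac1e\Bigr)NW-\frac n4\Bigr]\le\Bigl(1-\frac1e-2\eta\Bigr)NBW,\qquad\text{where }\eta=\frac1{8NW}.
\]
A $(1-\frac1e-\eta)$-approximation therefore decides satisfiability.

For fixed $N$, the number $1/\eta$ is polynomial in $m$. The instance has size, and is built in time, $2^{c_0m/N+o(m)}$, where $c_0$ does not depend on $N$. An algorithm with running time $(|I|/\eta)^c$, $c\ge1$, would thus decide 3SAT in time $2^{cc_0m/N+o(m)}$ for every $N$. This contradicts ETH.

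For a randomized algorithm, suppose $\varphi$ is satisfiable. The reward never exceeds $NBW$, so it exceeds $(1-\frac1e-\frac32\eta)NBW$ with probability at least $\eta/2$. Repeating the algorithm $O(1/\eta)$ times gives the same contradiction under randomized ETH.\qed

\section{Conclusion}\label{sec:concl}

For any fixed number of resources, LPRC can be approximated within $1-1/e-\eta$ under strict limits, and within exactly $1-1/e$ under any fixed tolerance. For $K\ge2$, ETH rules out removing both slacks.

Two questions remain open. Our lower bound needs two resources, and we do not know whether the exact ratio $1-1/e$ is attainable under a single strict limit. The lower bound also does not exclude the ratio $1-1/e-\eta$ in time $f(K,\eta)\,|I|^{O(1)}$ for a rapidly growing function $f$. Our results are theoretical, and the enumeration steps are too expensive for practical use. Algorithm~\ref{alg:DR} needs no enumeration, so it would be the natural one to test on transit data.

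\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Suppose $V(y)>2K\rho/\beta$. Let $\Pi$ be the orthogonal projector onto $T(y)$ for the standard inner product. It depends only on the costs and on which coordinates are fractional. On those coordinates, the entries of $\nabla^2G_\beta$ are at most $\rho$ in absolute value.

By Lemma~\ref{lem:direction}, the largest eigenvalue of $\Pi\,\nabla^2G_\beta\,\Pi$ is at least $2\rho/\nu$. Compute a unit vector whose Rayleigh quotient for this matrix is at least $3\rho/(2\nu)$. Round it to sufficiently many bits, $O(\log 2\nu)$ per coordinate, and apply $\Pi$. This keeps the quotient at least $\rho/\nu$. After scaling and choosing a sign, we have a rational $g\in T(y)$ with
\[
\|g\|_1=1,\qquad g^\top\nabla^2G_\beta\,g\ge\rho/\nu^2,\qquad g^\top\nabla G_\beta\ge0 .
\]
The encoding length of $g$ is polynomial in the input and does not depend on that of $y$.

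Move to $y+sg$, where $s\le\nu^{-2}$ is maximal subject to $y+sg\ge0$. The third derivative of $G_\beta$ along $g$ is at most $\rho$ in absolute value. So $G_\beta$ increases by at least
\[
\frac{\rho s^2}{2\nu^2}-\frac{\rho s^3}6\ge\frac{\rho s^2}{3\nu^2}.
\]
Each move either sets a coordinate to zero for good or gains at least $\rho/(3\nu^6)$. The moves affect only options of reward at most $\rho$, so $G_\beta$ varies by at most $2M\rho\le2\nu\rho$. Hence there are $O(\nu^7)$ moves for each $\beta$.

Finally, write $g=\hat g/q$ with $\hat g$ and $q$ integral. The step is either $\hat g/(q\nu^2)$ or $y_a\hat g/|\hat g_a|$ for some $a$. Each move thus multiplies a common denominator of $y$ by an integer of polynomial length. All numbers keep polynomial length throughout Step 1.\qed

\section{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

Apply Theorem~\ref{thm:LC} with a constant $\epsilon$ chosen below. Let $\mathcal C$ be the set of triples $(f_1,f_2,\omega)$, where the edges $f_1,f_2$ have the same endpoint in $Y$ and $\omega:\Sigma\to\{1,2\}$. For $i\in\{1,2\}$, $x\in X$ and $a\in\Sigma$, put
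\[
S_{i,x,a}=\bigl\{(f_1,f_2,\omega)\in\mathcal C:\ f_i\text{ is incident with }x,\ \ \omega(\pi_{f_i}(a))=i\bigr\}.
\]
By regularity, each of these sets has size $|\mathcal C|/(2|X|)$.

We define digraphs $G_r$ with color set $\mathcal C^r$. Let $G_0$ be a single arc. To build $G_{r+1}$, place one stage for each pair $(i,x)$ in series. The stage has one parallel branch for each $a\in\Sigma$. That branch consists of one copy of $G_r$ for each $c\in S_{i,x,a}$, in series, with $c$ prefixed to all colors of the copy. Every source--sink path of $G_r$ has $|\mathcal C|^r$ arcs.

A source--sink path in $G_{r+1}$ selects two labelings $\sigma_1,\sigma_2$ of $X$. It crosses a copy with prefix $(f_1,f_2,\omega)$ once for each $i$ such that $\omega$ maps the answer of $f_i$ under $\sigma_i$ to $i$. If $\varphi$ is satisfiable, take a satisfying labeling twice. The two answers then agree, so each prefix is crossed exactly once. By induction, some path has all colors.

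Now let $\varphi$ be unsatisfiable. Let $g_r(t)$ be the largest fraction of the colors of $G_r$ that $t$ source--sink paths can cover. Put $q_0=0$ and $q_{r+1}=((1+q_r)/2)^2$. With the convention $0^0=1$, we claim that
\begin{equation}\label{eq:ind}
g_r(t)\le1-q_r^{\,t}+rt\sqrt\epsilon\qquad\text{for all integers }t\ge0 .
\end{equation}
This is clear for $r=0$. Fix $t$ paths in $G_{r+1}$. For a uniformly random prefix $c=(f_1,f_2,\omega)$, let $U$ be the total number of times that they cross a copy with prefix $c$. Then $\E U=t$. By induction, they cover a fraction of at most
\[
\E g_r(U)\le1-\E q_r^{\,U}+rt\sqrt\epsilon .
\]

The paths give $t$ answers for $f_1$ and $t$ answers for $f_2$. Given their common endpoint, $f_1$ and $f_2$ are independent and uniform. By \eqref{eq:sound} and a union bound, the two lists share a value with probability at most $\min\{1,t^2\epsilon\}\le t\sqrt\epsilon$.

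Condition on $f_1,f_2$ for which they share no value, and let $m_\alpha$ be the multiplicity of $\alpha$ among the $2t$ answers. Then $U=\sum_\alpha m_\alpha I_\alpha$ for independent fair bits $I_\alpha$. By convexity,
\[
\E q_r^{\,U}=\prod_\alpha\frac{1+q_r^{m_\alpha}}2\ge\Bigl(\frac{1+q_r}2\Bigr)^{2t}=q_{r+1}^{\,t}.
\]
Without the conditioning, $\E q_r^{\,U}\ge q_{r+1}^{\,t}-t\sqrt\epsilon$. This proves \eqref{eq:ind}.

The numbers $p_r=1-q_r$ satisfy $p_{r+1}=p_r(1-p_r/4)$, so $1/p_{r+1}\ge1/p_r+1/4$ and $p_r\le4/r$. Take $r=\lceil8/\epsilon_1\rceil$ and $\epsilon=(\epsilon_1/(2r))^2$. Then $g_r(1)\le\epsilon_1$. Since $r$ and $|\Sigma|$ are constants, $G_r$ has polynomial size, and the lemma holds with $n=|\mathcal C|^r$.\qed

\end{document}
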